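# On the Query Complexity of Definite Probabilistic Logic Programs: A Decidable Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the cost of exact inference with a fixed probabilistic logic program, when the input is a set of ground observations. Our programs are function-free, have rational probabilities, and satisfy Sato's disjointness condition. For every such program without negation, whatever its arities and its recursion, inference is either polynomial or #P-hard under Turing reductions. A decidable condition separates the two cases. The dichotomy persists, with a different boundary, when some derived predicates are hidden or can only be observed to be false, as long as the probabilistic facts remain observable. It does not extend to negation: unless #P ⊆ FP, some acyclic program has intermediate complexity, and tractability is undecidable for acyclic programs.

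## 1 Introduction

A probabilistic logic program joins a set of rules to a set of independent random facts (Poole, 1993; Sato, 1995; Fierens et al., 2015). Usually the rules are few and the observations are many. For this reason Cozman and Mauá (2017) studied *query complexity*, where the program is fixed and the input is a set of ground literals. They proved that query complexity is PP-complete for acyclic and for stratified programs. They also described a few tractable classes, and observed that tractability is easily lost when the signs of the observations change.

Their completeness results say that *some* program is hard. A modeler, however, wants to know about one particular program. Take

$$0.5::\mathsf{msg}(X,Y).\qquad \mathsf{sends}(X) \leftarrow \mathsf{msg}(X,Y).\qquad \mathsf{receives}(Y) \leftarrow \mathsf{msg}(X,Y). \tag{1}$$

Each atom here has an easily computed probability. Yet sets of literals can count the edge covers of a bipartite graph, so inference is hard. It becomes polynomial if $\mathsf{receives}$ is never observed to be true.

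In this paper we settle the question for all definite programs that satisfy the disjointness condition. Inference is either polynomial or #P-hard, and an algorithm tells from the program which case applies. A single procedure handles every tractable program. We may also declare that some derived predicates are hidden or are only observed to be false; the latter is the situation exploited by Quickscore (Heckerman, 1990). We then show that, unless #P ⊆ FP, both the dichotomy and its decidability fail for acyclic programs with negation.

The closest earlier results concern a single Boolean query over a probabilistic database. Dalvi and Suciu (2012) proved a dichotomy for unions of conjunctive queries, and Kenig and Suciu (2021) showed that it holds with probabilities in $\{0,c,1\}$. Deterministic relations had been treated for conjunctive queries without self-joins (Dalvi & Suciu, 2007). Amarilli and Ceylan (2022) added recursion for predicates of arity at most two. They left open whether their dichotomy is decidable for Datalog, where boundedness is undecidable (Gaifman et al., 1993).

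These results do not classify query complexity. A query is a conjunction of unboundedly many literals of both signs, and its truth is not monotone in the random facts. We give a direct hardness proof that accommodates such evidence and uses none of the database dichotomies. As by-products we obtain decidable dichotomies for Boolean Datalog queries of any arity, and for unions of conjunctive queries with deterministic relations.

Section 2 collects background, and Section 3 states the main theorem. Section 4 describes the structure of evidence and the inference procedure. Sections 5 and 6 prove hardness, and Section 7 proves decidability. Section 8 deals with negation, and Section 9 concludes.

## 2 Background

### 2.1 Probabilistic logic programs

A probabilistic logic program (PLP) $\Pi$ consists of finitely many function-free rules and probabilistic facts $\alpha::A$, with $\alpha$ rational. Both may contain logical variables and constants. The program is grounded over a finite domain, and each ground probabilistic fact is kept independently with its probability.

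If $\Pi$ is *definite* (it has no negation), we take the least model of the resulting rules and facts. If $\Pi$ is acyclic, we take the unique stable model. The credal and the well-founded semantics agree in both cases.

We always assume the *disjointness condition*: no probabilistic fact unifies with the head of a rule whose body is nonempty. We also assume $0<\alpha<1$, since other probabilistic facts can be deleted or turned into facts. Write $K_0$ for the set of constants of $\Pi$, and $r$ for the largest arity.

A ground atom is *random* if it is an instance of a probabilistic fact and of no ordinary fact. All other ground atoms are *derived*. Random atoms are independent. The probability $p_A\in(0,1)$ of a random atom $A$ is unchanged by permutations of constants that fix $K_0$.

Suppose $\Pi$ is definite. A finite set $X$ of random atoms is a *support* of $A$, written $X\vdash A$, if $A$ follows from $X$ and the rules. For every map $h$ on constants that fixes $K_0$,

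$$X\vdash A \quad\Longrightarrow\quad h(X)\vdash h(A). \tag{2}$$

In particular, $X\vdash A$ does not depend on the domain, provided the domain is nonempty and contains the constants involved.

### 2.2 Complexity and decidability

Hardness always refers to polynomial-time Turing reductions. Call a nonnegative $2\times2$ matrix *good* if it is nonsingular and has at most one zero entry. We use the following published results.

- **(F1)** Let $C$ be a symmetric nonnegative rational matrix with a good submatrix. Computing $Z_C(\Gamma)=\sum_\sigma\prod_{uv\in E(\Gamma)}C(\sigma_u,\sigma_v)$ for multigraphs $\Gamma$ is #P-hard (Bulatov & Grohe, 2005). Counting independent sets is a special case.
- **(F2)** Fix rationals $p,q\in(0,1)$. The following problems are #P-hard (Amarilli, 2023, Propositions 2.2 and 2.4, building on Provan & Ball, 1983, and Amarilli & Kimelfeld, 2022).
  - (a) Given a bipartite graph whose left and right vertices are independently marked with probabilities $p$ and $q$, compute the probability that some edge has both ends marked.
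  - (b) Given an undirected graph whose edges are independently kept with probability $p$, compute the probability that two given vertices are connected.
- **(F3)** Containment of a Datalog query in a union of conjunctive queries, with constants allowed, is decidable (Chaudhuri & Vardi, 1997).
- **(F4)** Given $k$ and a monadic second-order sentence, which may quantify over sets of tuples in the relations, it is decidable whether the sentence has a finite model of treewidth at most $k$ (Courcelle, 1990).
- **(F5)** If membership of a positive integer $n$ in $S$ is decidable in time polynomial in $n$, then $S$ is the set of sizes of the finite models of some relational first-order sentence with equality (Jones & Selman, 1974). Finite satisfiability of such sentences is undecidable (Trakhtenbrot, 1950).

## 3 Inference with a fixed program

A *policy* declares each predicate to be *open*, *negative* or *hidden*. A query may assign either truth value to a derived atom with an open predicate. It may only assign $\mathsf{false}$ to one with a negative predicate, and it may not mention one with a hidden predicate. Literals about random atoms are always allowed. The setting of Cozman and Mauá is the policy in which every predicate is open.

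We study the following problem, denoted by $\mathrm{Inf}(\Pi)$.

> **Fixed:** A PLP $\Pi$ and a policy.
>
> **Input:** A set $\mathbf Q$ of ground literals allowed by the policy.
>
> **Output:** $\mathbb P(\mathbf Q)$, where the domain consists of the constants in $\Pi$ and $\mathbf Q$.

**Theorem 1.** *Consider definite PLPs that satisfy the disjointness condition, each equipped with a policy. There is a decidable property of such programs, called safety, that does not depend on the values of their probabilities in $(0,1)$, such that:*

1. *if $\Pi$ is safe, then $\mathrm{Inf}(\Pi)$ is in FP;*
2. *if $\Pi$ is not safe, then $\mathrm{Inf}(\Pi)$ is #P-hard.*

Safety is defined in Section 7, where the proof is completed.

For definite programs we may let the input also list a nonempty domain $D$ that contains unmentioned constants. This does not change the complexity, for the following reason.

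- Suppose some random atom contains two distinct constants outside $K_0$. Add a new constant and declare false all random atoms that contain it. Now all of $D$ is mentioned, and the probability has changed by a known factor.
- Otherwise each unmentioned constant has one of boundedly many profiles, where the profile records which random atoms hold of it. By (2), only the set of profiles that occur matters. Its distribution is computed by inclusion-exclusion. Each possible set is handled by one query with a fully described constant per profile.

It follows that deciding $\mathbb P(\mathbf Q\mid\mathbf E)>\gamma$ is polynomial for safe programs. For the other definite programs this decision is PP-hard under Turing reductions, because binary search recovers $\mathbb P(\mathbf Q)$.

## 4 The structure of evidence

Programs are definite until Section 8.

### 4.1 Tokens and weights

For each derived atom $A$ whose predicate is not hidden, introduce a *marker* $?A$. A *token* is a random atom or a marker. A marker is a *probe* if its predicate is open, and is *crisp* if its predicate is negative. So there are three kinds of tokens: random atoms, probes and crisp tokens.

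A *weighted set* is a finite set $J$ of tokens with a pair $(w^0_e,w^1_e)$ for each $e\in J$. For a function $\chi$ on sets of tokens, put

$$w(X)=\prod_{e\in X}w_e^1\prod_{e\in J\setminus X}w_e^0,\qquad W(\chi,J)=\sum_{X\subseteq J}w(X)\chi(X).$$

The pairs *off* $=(1,0)$ and *on* $=(0,1)$ are *legal* for every token. Each non-crisp token has a *third* legal pair: $(1-p_A,p_A)$ for a random atom $A$, and $(1,-1)$ for a probe.

Let $\chi_\Pi(X)=0$ if $X$ contains a marker $?A$ together with a support of $A$, and $\chi_\Pi(X)=1$ otherwise. Given a consistent query $\mathbf Q$, build $J_{\mathbf Q}$ as follows.

- A random atom over the domain is on if observed true, is off if observed false, and has its third pair otherwise.
- The marker $?A$ is on if $A$ is observed false, and has the pair $(1,-1)$ if $A$ is observed true.

Fix the set $X$ of true random atoms. Summing over the presence of $?A$ gives the factor $w^0+w^1[X\nvdash A]$, which is the indicator of the observed literal. Hence

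$$\mathbb P(\mathbf Q)=\mathbb P(\mathbf Q_0)\,W(\chi_\Pi,J_{\mathbf Q}), \tag{3}$$

where $\mathbf Q_0$ consists of the literals about random atoms. Every legal weighted set arises in this way, up to tokens that are off. So $\mathrm{Inf}(\Pi)$ is equivalent to computing $W(\chi_\Pi,\cdot)$ on legal weighted sets. Auxiliary atoms with signed weights have been used in a similar way by Jha and Suciu (2012) and by Van den Broeck et al. (2014).

### 4.2 Tests

Let $K\supseteq K_0$ be a finite set of constants. Relative to $K$, an *element* is a constant outside $K$.

A *$K$-map* from $X$ to $Y$ fixes $K$, sends elements to elements, is injective on the constants of each token of $X$, and sends $X$ into $Y$. We write $X\to_K Y$ if one exists. Such maps preserve the kind and the legal pairs of each token. If $K\subseteq K'$, every $K'$-map is a $K$-map.

We write $X\sqcup Y$ for the union taken after the elements of $Y$ have been renamed apart. A nonempty set is *connected* if it cannot be partitioned into two nonempty parts with no common element. In particular, a token without elements is a connected component by itself.

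**Definition 2.** A *$K$-test* is a $\{0,1\}$-valued function $\chi$ on finite sets of tokens such that:

1. $\chi(\emptyset)=1$, and $X\to_KY$ implies $\chi(X)\ge\chi(Y)$;
2. the minimal sets on which $\chi$ vanishes, called *obstructions*, have at most $b$ tokens, for some constant $b\ge1$;
3. each obstruction contains at most one probe.

A test is *connected* if its obstructions are connected.

The obstructions of $\chi_\Pi$ consist of a marker $?A$ and a minimal support of $A$. So $\chi_\Pi$ is a $K_0$-test when these supports have bounded size. Note also that a $K$-test is a $K'$-test for $K'\supseteq K$, and that a connected test satisfies $\chi(X\sqcup Y)=\chi(X)\chi(Y)$.

Up to renaming, a $K$-test has finitely many obstructions $O_1,\dots,O_n$. Therefore

$$\chi(X)=\prod_{i}\Big(1-\prod_{C\text{ a component of }O_i}\big(1-[C\not\to_KX]\big)\Big).$$

Expand this expression and collect equal monomials. Each monomial $\prod_C[C\not\to_KX]$ is a connected $K$-test with the same bound $b$, because its obstructions are images of the sets $C$. We call these monomials the *terms* of $\chi$ over $K$.

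Now take finite sets $\Delta\subseteq J$. Put two terms in one group if they agree on every $X$ with $X\to_KJ$. A group *survives* for $(\Delta,J)$ if its coefficients have nonzero sum and its terms take value 1 on $\Delta$.

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_m$ represent the surviving groups, and let $\mu_1,\dots,\mu_m$ be their total coefficients.*

*(a) If $\Delta\to_KX\to_KJ$, then $\chi(X)=\sum_s\mu_s\alpha_s(X)$.*

*(b) There are sets $X_1,\dots,X_m\to_KJ$ such that the matrix $(\alpha_s(X_j))$ is nonsingular.*

*(c) The groups and their survival depend only on which obstructions of terms have $K$-maps to $J$ and to $\Delta$.*

*Proof.* For (a), a term that vanishes on $\Delta$ also vanishes on $X$.

For (b), the isomorphism classes of sets that map to $J$ form a monoid under $\sqcup$. The $\alpha_s$ are distinct characters of this monoid, so they are linearly independent by Dedekind's lemma.

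For (c), two terms lie in different groups exactly when some obstruction of one, on which the other equals 1, maps to $J$. A term vanishes on $\Delta$ exactly when one of its obstructions maps to $\Delta$. ∎

### 4.3 An inference procedure

Let $J$ have crisp part $\Delta$, and let $\psi$ be a connected $K$-test with $\psi(\Delta)=1$. A *conflict* of $\psi$ in $J$ is a minimal set $Y\subseteq J\setminus\Delta$ with $\psi(\Delta\cup Y)=0$. It is the non-crisp part of an obstruction, so it has at most $b$ tokens.

The *clusters* are the connected components of the hypergraph on $J\setminus\Delta$ whose edges are the conflicts. A cluster is *bad* if it has at least two tokens and no element is common to all of its tokens. When the crisp tokens are on,

$$W(\psi,J)=\prod_{C\text{ a cluster}}W(\psi,\Delta\cup C). \tag{4}$$

Crisp tokens that are off can be deleted. This leads to the following procedure. It adapts the inclusion-exclusion algorithm of Dalvi and Suciu (2012), but lets the input guide each step.

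- **Given** a $K$-test $\chi$ and a weighted set $J$ whose crisp part $\Delta$ is on, find the groups of terms that survive for $(\Delta,J)$.
- For each representative $\alpha_s$, and each cluster $C$ of $\alpha_s$ in $J$:
  - if $C$ has one token, compute $W(\alpha_s,\Delta\cup C)$ directly;
  - otherwise, if the tokens of $C$ share an element $a$, compute this number recursively, viewing $\alpha_s$ as a $(K\cup\{a\})$-test;
  - otherwise $C$ is bad, and the procedure fails.
- **Return** $\sum_s\mu_s\prod_CW(\alpha_s,\Delta\cup C)$.

**Definition 4.** A *witness* for a $K_0$-test $\chi$ consists of a number $k\le r$ and:

- finite sets $J_0\supseteq\dots\supseteq J_k$ with the same crisp part $\Delta$;
- sets $K_0\subset K_1\subset\dots\subset K_k$, each adding one constant to the previous one;
- tests $\psi_0,\dots,\psi_k$, where $\psi_i$ is a term of $\psi_{i-1}$ over $K_i$ whose group survives for $(\Delta,J_i)$, and $\psi_{-1}=\chi$.

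We require that $\psi_k$ have a bad cluster in $J_k$, relative to $K_k$.

**Theorem 5.** *If a $K_0$-test $\chi$ has no witness, then $W(\chi,\cdot)$ is in FP on legal weighted sets. This remains true with arbitrary rational pairs on the non-crisp tokens.*

*Proof.* Correctness of the procedure follows from Lemma 3(a) and (4). At depth $i$, every non-crisp token contains the $i$ added constants, so the depth is at most $r$. A failure would therefore give a witness.

Up to renaming the added constants, only finitely many tests occur. Groups are found in polynomial time by Lemma 3(c), and conflicts are found by enumeration. Each call makes $O(|J|)$ recursive calls, and all numbers have polynomial length. ∎

**Example 6.** For Program (1), $\chi_\Pi$ is connected and is its own only term. If every predicate is open, then $\{?\mathsf{sends}(1),\mathsf{msg}(1,2),?\mathsf{receives}(2)\}$ is a bad cluster. If $\mathsf{receives}$ is negative, then each cluster has a common sender. Once that sender is fixed, all conflicts are singletons, so the procedure succeeds. □

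**Example 7.** Let all atoms of $\mathsf r,\mathsf s,\mathsf t,\mathsf u$ be random, let $\mathsf a,\mathsf b,\mathsf c$ be negative, and take

$$\mathsf a(X)\leftarrow \mathsf r(X),\mathsf s(X,Y).\qquad \mathsf a(X)\leftarrow \mathsf u(X,Y).$$
$$\mathsf c(X,Y)\leftarrow \mathsf s(X,Y),\mathsf u(X,Y).\qquad \mathsf b(Y)\leftarrow \mathsf u(X,Y),\mathsf t(Y).$$

If $\mathsf a(x)$ is observed false, then $\{\mathsf u(x,y)\}$ is a conflict, and the cluster of $\mathsf s(x,y)$ has the common element $x$. Otherwise that cluster has the common element $y$. The procedure always succeeds, but the decomposition it uses depends on the evidence. □

## 5 The complexity of inferences: bounded supports

This section proves the converse of Theorem 5.

**Theorem 8.** *If a $K_0$-test $\chi$ has a witness, then computing $W(\chi,\cdot)$ on legal weighted sets is #P-hard.*

We stretch the bad cluster into a long chain and use copies of the chain as the edges of a graph. This yields a partition function whose vertex weights may be negative. We then show that its edge matrix can be made nonnegative with a good submatrix, and that the vertex weights can be removed.

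### 5.1 Isolating and stretching a bad cluster

Fix a witness. Let $\mathcal E_i$ be the problem of computing $W(\psi_i,J')$ for legal $J'$ with $J'\to_{K_i}J_i$. Let $\mathcal E_{-1}$ be the problem in Theorem 8.

**Lemma 9.** *$\mathcal E_i$ reduces to $\mathcal E_{i-1}$.*

*Proof.* Apply Lemma 3 to $\psi_{i-1}$ over $K_i$ and to $(\Delta,J_i)$, with $\psi_i$ among the representatives. For each $j$,

$$\sum_{X\subseteq J'}w(X)\,\psi_{i-1}(X\sqcup X_j\sqcup\Delta)=\sum_s\mu_s\,\alpha_s(X_j)\,W(\alpha_s,J').$$

The left side is obtained from one oracle call on $J'\sqcup X_j\sqcup\Delta$, with the added tokens on. This set has a $K_i$-map to $J_i$, so the call is allowed. An added token without elements may already belong to $J'$; in that case we turn it on and multiply the answer by its old $w^0+w^1$. The linear system is nonsingular, so we recover $W(\psi_i,J')$. ∎

It remains to prove that $\mathcal E_k$ is hard. Write $\psi,K,J$ for $\psi_k,K_k,J_k$.

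**Lemma 10.** *There are a finite set $H$, a $K$-map $\pi$ from $H$ to $J$, and tokens $f,g\in H$ such that:*

*(a) every token of $H$ has an element, and $H$ has treewidth at most $|K|+br$;*

*(b) $f$ and $g$ are joined by a chain of overlapping conflicts of $\psi$ in $H$, each mapped bijectively by $\pi$ onto a conflict in $J$;*

*(c) no connected subset of $H$ with at most $b$ tokens contains both an element of $f$ and an element of $g$.*

*Proof.* Choose a closed walk $f_0,Y_1,f_1,\dots,Y_\ell,f_\ell=f_0$ in the bad cluster. Here $f_{j-1}$ and $f_j$ are distinct tokens of the conflict $Y_j$, and every token of the cluster is some $f_j$. Extend the walk periodically to a length $n>(b+1)\ell$.

Let $O_j\subseteq\Delta\cup Y_j$ be an obstruction. Its non-crisp part is $Y_j$. It is connected and has at least two tokens, so each of its tokens has an element.

Take copies $O'_1,\dots,O'_n$ with disjoint elements. In $O'_j$ and $O'_{j+1}$, identify the two copies of each element of $f_j$. Let $H$ be the union, and let $\pi$ send copies to originals. Let $f$ be the copy of $f_0$ in $O'_1$, and $g$ the copy of $f_n$ in $O'_n$. The sets $O'_j$ give a path decomposition, which proves (a).

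The map $\pi$ is injective on each $O'_j$ and sends all crisp tokens into $\Delta$. If a proper subset of the copy of $Y_j$ contained a conflict, so would a proper subset of $Y_j$. This proves (b).

If an element occurs in $O'_j$ and $O'_{j+m}$, its image belongs to $f_j,\dots,f_{j+m-1}$. The cluster is bad, so $m<\ell$. A set violating (c) would join $f$ to $g$ in at most $b+1$ steps, each changing the index by less than $\ell$. This contradicts the choice of $n$. ∎

### 5.2 A partition function

For the rest of this section, all crisp tokens are on. Let $\Delta_H$ be the crisp part of $H$; note that $\psi(\Delta_H)=1$. Let $F$ and $G$ be the sets of elements of $f$ and $g$. By Lemma 10(c), no token meets both. Partition $H$ into three sets:

- $H_F$, the tokens with all their elements in $F$;
- $H_G$, the tokens with all their elements in $G$;
- $H^\circ$, the tokens with some element outside $F\cup G$.

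Apply Lemma 3 to $\psi$ and $(\Delta_H,H)$ twice. Over $K\cup F$ we obtain tests $\alpha_s$ with coefficients $\mu_s$. Over $K\cup G$ we obtain tests $\beta_t$ with coefficients $\nu_t$.

For $X\subseteq H^\circ$, let $X^F$ consist of the tokens of $X$ that avoid $G$, and $X^G$ of those that avoid $F$. A weighting of $H^\circ$ defines a matrix

$$M(s,t)=\sum_{X\subseteq H^\circ}w(X)\,\alpha_s(X^F)\,\beta_t(X^G).$$

A *left pendant* is a weighted set $R$ with $\Delta_H\to_{K\cup F}R\to_{K\cup F}H$. Its vector is $x(s)=W(\alpha_s,R)$. Right pendants and their vectors $y(t)$ are defined in the same way from $G$ and $\beta_t$.

Fix a weighting of $H^\circ$ and a pendant for each side. Given a bipartite multigraph $\Gamma$, build a weighted set $H_\Gamma$ as follows.

- Each left vertex receives a fresh copy of $F$, called its *anchor*, and a copy of the left pendant on that anchor.
- Each right vertex is treated likewise, using $G$ and the right pendant.
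- Each edge receives a copy of $H^\circ$ on the anchors of its ends.

All other elements are private to their copies. Distinct copies share no token, and $H_\Gamma\to_KH\to_KJ$. So if the weights are legal, $H_\Gamma$ is an instance of $\mathcal E_k$.

**Lemma 11.** *For arbitrary pairs on the non-crisp tokens,*

$$W(\psi,H_\Gamma)=\sum_\sigma\ \prod_{u\text{ left}}\mu_{\sigma_u}x(\sigma_u)\prod_{v\text{ right}}\nu_{\sigma_v}y(\sigma_v)\prod_{uv\in E(\Gamma)}M(\sigma_u,\sigma_v). \tag{5}$$

*Proof.* We first show that no obstruction in $H_\Gamma$ meets two anchors. Otherwise, take a shortest sequence of its tokens that joins two anchors, with consecutive tokens sharing an element. By minimality, all these shared elements are private. So the sequence lies in one copy, necessarily a copy of $H^\circ$. This contradicts Lemma 10(c).

Let $X\subseteq H_\Gamma$ contain all crisp tokens, and let $X_e$ be its part on edge $e$. The *star* of a left vertex is the union of the part of $X$ in its pendant and the sets $X_e^F$ of its edges. Right stars are defined likewise. Every obstruction in $X$ lies in a star, so $\psi(X)$ is the product of the values of $\psi$ on the stars.

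After renaming its anchor to $F$, a left star satisfies the hypothesis of Lemma 3(a). Its parts share no element outside $F$, so each $\alpha_s$ factors over them. The same holds on the right. Expanding every star and summing over $X$ gives (5). ∎

We need two simple observations. The first is used in the same way by Kenig and Suciu (2021).

**Three values suffice.** Suppose a polynomial is homogeneous of degree two in the pair of each non-crisp token. If it vanishes on all legal weightings, it is identically zero. Indeed, a binary quadratic form with three pairwise non-proportional zeros is zero, and we apply this to one token at a time.

**Sums are nonnegative.** Let $\varphi(X)$ indicate that $X$ includes no member of some family of sets, each having at most one probe. Then $W(\varphi,\cdot)\ge0$ on legal weighted sets. To see this, fix the part $X_0$ of $X$ that has no probes. The sum over the probes $z$ is

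$$\varphi(X_0)\prod_z\big(w_z^0+w_z^1\,\varphi(X_0\cup\{z\})\big),$$

and each factor is nonnegative. In particular, $M\ge0$ for every legal weighting.

**Lemma 12.** *For some legal weighting of $H^\circ$, the matrix $M$ has rank two and has a good submatrix.*

*Proof.* **Some legal weighting gives rank at least two.** Suppose not. Since three values suffice, $M$ has rank at most one for all weights on the non-crisp tokens.

Let $\Gamma$ be a single edge. Use the pendants $H_F\sqcup\Delta_H$ and $H_G\sqcup\Delta_H$, formed over $K\cup F$ and $K\cup G$ respectively. Then $H_\Gamma$ is $H$ with extra crisp tokens. These fold back into $\Delta_H$, so they do not affect $\psi$. Give each non-crisp token $e$ the pair $(1,z_e)$. Then (5) equals the multilinear polynomial

$$\Phi=\sum_{X\subseteq H\setminus\Delta_H}\psi(\Delta_H\cup X)\prod_{e\in X}z_e=\Phi_{00}+\Phi_{10}z_f+\Phi_{01}z_g+\Phi_{11}z_fz_g,$$

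whose constant term is 1.

In (5), the variable $z_f$ occurs only in $x$, and $z_g$ only in $y$. As $M$ has rank at most one, $\Phi_{00}\Phi_{11}=\Phi_{10}\Phi_{01}$. Hence

$$\Phi_{00}\,\Phi=(\Phi_{00}+\Phi_{10}z_f)(\Phi_{00}+\Phi_{01}z_g).$$

So no irreducible factor of $\Phi$ contains both variables (compare Kenig & Suciu, 2021, Lemma 1.2).

The factors of a multilinear polynomial have disjoint variables. Thus $H\setminus\Delta_H$ has a partition into $U_1\ni f$ and $U_2\ni g$ across which $\Phi$ factors. Comparing coefficients gives

$$\psi(\Delta_H\cup X)=\psi(\Delta_H\cup(X\cap U_1))\,\psi(\Delta_H\cup(X\cap U_2)).$$

Every conflict then lies within $U_1$ or within $U_2$, contradicting Lemma 10(b).

**A minimal weighting works.** Among the legal weightings with rank at least two, choose one with the fewest third pairs. There is at least one third pair, since a weighting with only on and off pairs gives rank at most one.

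For a token with its third pair, we have $M=w^0M_0+w^1M_1$, where $M_0$ and $M_1$ result from turning the token off and on. Both matrices are nonnegative and, by minimality, have rank at most one. So $M$ has rank two. Take a nonsingular $2\times2$ submatrix. If it is not good, we may order its columns so that its diagonal is positive and its other two entries are zero.

Suppose some probe has the pair $(1,-1)$, and write $M=M_0-M_1$ for that probe. On our submatrix, $M_0$ and $M_1$ agree off the diagonal, while $M_0>M_1\ge0$ on the diagonal. Their determinants therefore differ. But both are zero, a contradiction.

Suppose instead that no probe has that pair. Then all weights are nonnegative. Let $X_*$ be the set of tokens that are on. By monotonicity, $M(s,t)>0$ exactly when $\alpha_s(X_*^F)\beta_t(X_*^G)=1$. So the positive entries form a product of a set of rows and a set of columns, again a contradiction. ∎

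Fix this weighting. The vertex weights in (5) have signs, and we need pendants that prevent cancellations.

**Lemma 13.** *The following statements hold for right pendants, and symmetrically for left pendants.*

*(a) For any two nonzero linear forms $\lambda_1,\lambda_2$, some legal pendant has $\lambda_1(y)\lambda_2(y)\ne0$.*

*(b) If vectors $Q_t\in\mathbb R^2$ span $\mathbb R^2$, some legal pendant makes $\Xi=\sum_t\nu_ty(t)Q_tQ_t^{\top}$ nonsingular.*

*Proof.* Work over $K\cup G$. Let $R=\Delta_H\sqcup X_1\sqcup\dots\sqcup X_m$, with the $X_j$ from Lemma 3(b). The crisp part of $R$ maps to $\Delta_H$, so every $\beta_t$ equals 1 on it. If we turn on the non-crisp tokens of $X_j$ and turn off the other non-crisp tokens, we get $y(t)=\beta_t(X_j)$. Hence the $y(t)$ are linearly independent polynomials in the weights of $R$. The product in (a) is then a nonzero polynomial, and three values suffice.

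For (b), the Cauchy–Binet formula gives

$$\det\Xi=\sum_{t<t'}\nu_t\nu_{t'}\,y(t)y(t')\det(Q_t,Q_{t'})^2.$$

Give the non-crisp tokens of $R$ generic probabilities in $(0,1)$. The resulting values $\eta_t=y(t)$ are positive and distinct. The $n$-fold union $R\sqcup\dots\sqcup R$ has a real weighting with $y(t)=\eta_t^n$: take the union of $n$ independent samples, so that a shared token of probability $p$ gets probability $1-(1-p)^n$.

Let $t_1$ maximize $\eta_t$ subject to $Q_t\ne0$. Let $t_2$ maximize $\eta_t$ subject to $\det(Q_{t_1},Q_t)\ne0$. Every independent pair contains a vector not proportional to $Q_{t_1}$. So $\{t_1,t_2\}$ uniquely maximizes $\eta_t\eta_{t'}$ among independent pairs, and its summand dominates for large $n$.

Thus $\det\Xi$ is a nonzero polynomial in the weights of the $n$-fold union, for some fixed $n$. Again three values suffice. ∎

### 5.3 Removing signed vertex weights

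Consider a nonnegative matrix with a weight on each row and each column. A row is *live* if it is nonzero and the weights of the rows equal to it have nonzero sum. A *direction* is a class of proportional nonzero rows. We use the same words for columns. The next proof adapts the thickening and stretching constructions of Dyer and Greenhill (2000).

**Lemma 14.** *Let $N$ be a nonnegative rational matrix of rank two, with rational row and column weights of any sign. Suppose that two live rows and two live columns form a good submatrix, and that the live rows and the live columns have the same number of directions. Then the partition function with these vertex weights and edge matrix $N$ is #P-hard on bipartite multigraphs.*

*Proof.* We only use graphs without isolated vertices. Merge equal rows, adding their weights, and delete the rows that are not live. Do the same for columns. Two independent columns remain and the rank is two, so linear relations among rows are unchanged. The same holds for columns.

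Write $N(s,t)=c_sd_tB_{ij}$, where $i,j$ are the directions of $s,t$, the rationals $c_s,d_t$ are positive, and $B$ is square. Within a direction the $c_s$ are distinct, and so are the $d_t$.

Factor $B_{ij}=P_i\cdot Q_j$ with vectors in $\mathbb R^2$. The $P_i$ lie in an open half-plane, because $P_i\cdot\sum_jQ_j>0$. So do the $Q_j$. Ordering both families by angle gives

$$B_{ij}B_{i'j'}>B_{ij'}B_{i'j}\qquad(i<i',\ j<j').$$

Hence the diagonal is positive, and the identity is the unique permutation $\tau$ maximizing $\prod_iB_{i\tau(i)}$. It follows that the entrywise power $B^{(n)}$ is nonsingular for large $n$.

Replace each edge by $n$ parallel edges, and sum within directions. The edge matrix becomes $B^{(n)}$. A left vertex of former degree $\delta$ gives direction $i$ the weight $\sum_{s\in i}u_sc_s^{n\delta}$, where $u_s\ne0$ is the weight of row $s$. For large $n$ this sum is nonzero for $\delta=2,3$, and likewise on the right. Fix such an $n$. Let $D_\delta$ be the diagonal matrix of these weights for both sides, and put

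$$C=\begin{pmatrix}0&B^{(n)}\\ (B^{(n)})^\top&0\end{pmatrix}.$$

With the oracle we can evaluate the partition function with edge matrix $C$ and vertex weights $D_{\deg v}$ on any multigraph with degrees 2 and 3. A non-bipartite component gives zero, and a bipartite component gives the sum over its two orientations.

Let $\Gamma$ be a loopless multigraph with minimum degree at least two. Replace each vertex of degree $\delta$ by a cycle of $\delta$ vertices, each taking one of its edges. Then replace each cycle edge by a path of $j\ge1$ edges. Such a path acts as the matrix $(CD_2)^jD_2^{-1}$. So the resulting value is $Z_j=q((CD_2)^j)$, where $q$ is a homogeneous polynomial of degree $2|E(\Gamma)|$ in the entries of a matrix of fixed size.

Such polynomials form a space of polynomial dimension. The substitution $q(T)\mapsto q(CD_2T)$ is an invertible linear map on that space. We compute its characteristic polynomial, whose constant term is nonzero. By the Cayley–Hamilton theorem, this expresses $Z_0$ in terms of polynomially many $Z_j$ with $j\ge1$.

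At $j=0$, each cycle edge acts as the diagonal matrix $D_2^{-1}$. So the vertices of a cycle all take the same value, and the cycle contributes $\Lambda^\delta$, where $\Lambda=D_3D_2^{-1}$. Thus $Z_0=Z_{\Lambda C\Lambda}(\Gamma)$.

Finally, double every edge of an arbitrary input graph; loops give value zero, and isolated vertices give a known factor. We thereby compute the partition function of the entrywise square of $\Lambda C\Lambda$. This matrix is symmetric and nonnegative. It has a good submatrix, because positive scalings and entrywise powers preserve goodness. Now (F1) applies. ∎

*Proof of Theorem 8.* By Lemmas 9 and 11, it suffices to make (5) hard with legal pendants. There are two cases.

Suppose $M$ has exactly two row directions and two column directions. A nonzero row $s$ is live when $\sum\mu_{s'}x(s')\ne0$, where the sum is over the rows equal to it. This is a nonzero linear form in $x$. By Lemma 13(a), we can make both rows and both columns of a good submatrix live. Then Lemma 14 applies to $M$.

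Otherwise, by symmetry, assume that $M$ has at least three row directions. Write $M(s,t)=P_s\cdot Q_t$ with vectors in $\mathbb R^2$, and choose a right pendant by Lemma 13(b). A path through one right vertex acts as the symmetric matrix

$$N(s,s')=\sum_tM(s,t)\,\nu_ty(t)\,M(s',t)=P_s^\top\,\Xi\,P_{s'}.$$

This matrix has rank two. By Lemma 3(a), $N(s,s')$ is the weighted sum of

$$\alpha_s(X_1^F)\,\alpha_{s'}(X_2^F)\,\psi(X_1^G\cup Y\cup X_2^G)$$

over subsets $X_1,X_2$ of the two edge copies and subsets $Y$ of the pendant. So $N\ge0$, by the observation on nonnegative sums.

Take three rows of $M$ with different directions. In the corresponding principal $3\times3$ submatrix of $N$, every $2\times2$ minor is nonzero, since $\Xi$ is nonsingular. Its three rows are nonnegative, pairwise independent and coplanar, so one of them is a positive combination of the other two. That row is strictly positive, because the other two never vanish in the same column. Hence $N$ has a good *principal* submatrix.

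Use Lemma 13(a) to make its two rows live in $N$, with weights $\mu_sx(s)$. Give the columns the same weights. By symmetry, Lemma 14 applies to $N$. Its partition function on a graph equals (5) on the subdivision of that graph, with all original vertices on the left. ∎

## 6 The complexity of inferences: recursive programs

We now show that large minimal supports always cause hardness.

**Theorem 15.** *There is a number $c_\Pi\ge1$, computable from the vocabulary of the definite program $\Pi$, with the following property. If some derived atom with a non-hidden predicate has a minimal support with more than $c_\Pi$ atoms, then $\mathrm{Inf}(\Pi)$ is #P-hard.*

Fix a derived atom $A$ with a non-hidden predicate. Let $K$ consist of $K_0$ and the constants of $A$. By (2), if $X\to_KY$ and $X$ supports $A$, then so does $Y$.

A *split* is a triple $(X,U,V)$, where $X$ is a finite set of random atoms and $U,V$ are disjoint sets of elements. Its *bridge* is the set of atoms of $X$ that meet both $U$ and $V$. To *dissociate* $U$ from $V$, replace the bridge by two copies: one with $V$ renamed to fresh elements, and one with $U$ renamed to fresh elements. The result has a $K$-map to $X$. The split is *tight* if $X$ supports $A$ and the result does not.

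These notions, and the two reductions in the next lemma, follow Amarilli and Ceylan (2022), who work with single edges of a graph. Using sets of elements, together with Lemma 17, removes the restriction on arity.

**Lemma 16.** *If there is a tight split, then $\mathrm{Inf}(\Pi)$ is #P-hard.*

*Proof.* Choose a tight split whose bridge $B$ is as small as possible. Clearly $B\neq\emptyset$. Let $L$ be the atoms that meet $U$ but not $V$, and $R$ those that meet $V$ but not $U$.

Consider simple bipartite graphs whose left vertices, right vertices and edges are labeled by subsets of $L$, $R$ and $B$ respectively. The *code* of such a graph is a set of atoms. It uses a fresh copy of $U$ for each left vertex and of $V$ for each right vertex, while all other constants are shared. It contains the copies of atoms named by the labels, and the atoms of $X$ that meet neither $U$ nor $V$.

Say that a graph is *accepted* if its code supports $A$. Acceptance is preserved by graph homomorphisms that respect sides and send each label into a superset.

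Let $E(L',R')$ be a single edge labeled $B$, with ends labeled $L'$ and $R'$. Then $E(L,R)$ is accepted. By tightness, the disjoint union of $E(L,\emptyset)$ and $E(\emptyset,R)$ is not. Extend the latter to a maximal non-accepted disjoint union $\Theta$ of distinct graphs $E(L',R')$.

Choose an inclusion-minimal pair $(L^*,R^*)$ such that $E(L^*,R^*)$ is missing from $\Theta$. Both sets are nonempty, as otherwise this edge would map into $\Theta$. Pick $f\in L^*$ and $g\in R^*$. Then $\Theta$ contains $E(L^*\setminus\{f\},R^*)$ and $E(L^*,R^*\setminus\{g\})$.

From now on, add $\Theta$ to every graph. In the rest of the graph, a left vertex is either *marked*, with label $L^*$, or *unmarked*, with label $L^*\setminus\{f\}$. Right vertices are treated likewise. If no component has marks on both sides, the graph maps into $\Theta$ and is not accepted.

For odd $n$, let $P_n$ be the path with $n$ edges labeled $B$ and with only its ends marked. By maximality of $\Theta$, the path $P_1$ is accepted.

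*Case 1: for some $n$, $P_n$ is accepted and $P_{n+2}$ is not.* Given a bipartite graph, replace each edge by a path of $n$ edges labeled $B$, with unmarked inner vertices. Leave the copies of $f$ and $g$ at the original vertices random.

If an original edge has both ends marked, the graph contains $P_n$ and is accepted. Otherwise, marks on opposite sides are at distance at least $3n\ge n+2$. Send each vertex to the position in $P_{n+2}$ given by its distance from the marked left vertices, capped at $n+1$ on the left and at $n+2$ on the right. This is a homomorphism, so the graph is not accepted. The probability of $A$ thus solves problem (F2)(a).

*Case 2: every $P_n$ is accepted.* Pick $h\in B$. Given an undirected graph with terminals $s$ and $t$, subdivide each edge, placing the original vertices on the left. Mark $s$, attach a new marked right vertex to $t$, and leave all other vertices unmarked. Label all edges $B$, except that the copy of $h$ is left random on one half of each original edge.

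If $s$ and $t$ are joined by complete edges, the graph contains some $P_n$ and is accepted. Otherwise, consider the edges that lack $h$. Each one is the bridge of a split of the code, and this bridge is smaller than $B$. So dissociating these edges one at a time would preserve acceptance. Each dissociation replaces an edge by two edges leading to new leaves with empty labels. In the end no component has marks on both sides, so the result maps into $\Theta$. Hence the graph was not accepted. The probability of $A$ thus solves problem (F2)(b).

In both cases, the query assigns $\mathsf{false}$ to $A$ and fixes all random atoms other than the designated ones. Every policy under which $A$ is not hidden allows it. ∎

**Lemma 17.** *If there is no tight split, then every minimal support of $A$ has size at most a computable function of the vocabulary.*

*Proof.* A *root* of a set of atoms is an element common to all of them.

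*Claim.* Dissociations can turn any finite $X$ into a union of atoms without elements and of rooted sets with pairwise disjoint elements.

Take an atom $e\in X$ with elements $a_1,\dots,a_j$, where $j\ge1$. By induction on $|X|$, it suffices to turn $X$ into an element-disjoint union of rooted sets and a copy of a subset of $X\setminus\{e\}$.

We do this in $j$ steps. Before step $i$, the current set is a union of a *trunk* and some *petals*, and distinct parts share only elements among $a_i,\dots,a_j$. Call all other elements *private*. Each petal has a private root, and the trunk is a copy of a subset of $X$. Initially the trunk is $X$ and there are no petals. Step $i$ has two parts.

1. For each petal, dissociate its private elements from $\{a_i\}$. Every atom of the petal contains its root, so this replaces $a_i$ in the petal by a fresh element. It also creates extra atoms. These all contain $a_i$, and their other elements are fresh or among $a_{i+1},\dots,a_j$.
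2. Dissociate $\{a_i\}$ from the private elements of the trunk. Collect all atoms that now contain $a_i$ into a new petal with root $a_i$.

The new trunk is a copy of the old one, without the atoms that contained $a_i$ and no private element. Distinct parts now share only elements among $a_{i+1},\dots,a_j$, so the invariant is maintained. The atom $e$ leaves the trunk in step 1, and after step $j$ no elements are shared. This proves the claim.

Now treat the root of each rooted set as a constant, and apply the claim inside that set. All atoms produced still contain the root, and the other sets are untouched. Repeating, we reach a set of depth at most $r$, in the following sense. A set has depth 0 over $K$ if it has no elements. It has depth at most $d$ if it is a union of atoms without elements and of element-disjoint parts, each of depth at most $d-1$ over $K\cup\{a\}$ for one of its elements $a$.

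A set of depth at most $d$ has a $K$-map into a subset of itself whose size is bounded by a computable function of $d$, $|K|$ and the vocabulary. Indeed, shrink each part by induction, and then keep one part from each isomorphism class.

Let $X$ be a minimal support of $A$. With no tight split, our dissociations yield a support $X^*\to_KX$ of depth at most $r$. It includes a support of bounded size. The image of that support in $X$ is again a support, so it equals $X$. As $|K|\le|K_0|+r$, the bound depends only on the vocabulary. ∎

Theorem 15 follows from Lemmas 16 and 17.

## 7 Deciding safety

**Definition 18.** A definite program with a policy is *safe* if:

1. every minimal support of a derived atom with a non-hidden predicate has at most $c_\Pi$ atoms; and
2. the resulting $K_0$-test $\chi_\Pi$ has no witness.

**Proposition 19.** *Given the obstructions of a $K_0$-test up to renaming, it is decidable whether the test has a witness.*

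*Proof.* Up to naming the added constants, there are finitely many sequences $\psi_0,\dots,\psi_k$. Fix one, and view $(J_0,\dots,J_k)$ as a relational structure with the constants $K_k$.

Survival is a first-order condition by Lemma 3(c). Being a conflict is also first-order, because obstructions have bounded size. So the existence of a bad cluster is expressible in monadic second-order logic. By (F4), it is enough to bound the treewidth of some witness computably.

Take any witness. For each $i$, consider the finitely many obstructions, up to renaming, of the terms of $\psi_{i-1}$ over $K_i$. Whenever one of them maps to $J_i$, fix an image, and do the same whenever it maps to $\Delta$. The union $T$ of these images has computably bounded size.

Take $H$ from Lemma 10, with fresh elements, and put $J'_i=(T\cap J_i)\cup H$. These sets are nested and have the same crisp part. The identity on $T$, together with $\pi$, maps $J'_i$ to $J_i$ and the new crisp part to $\Delta$. So exactly the same obstructions map to the new sets as to the old ones. By Lemma 3(c), survival is unchanged.

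The conflicts in Lemma 10(b) remain conflicts in $J'_k$, since they map bijectively onto conflicts in $J_k$ and all crisp tokens map into $\Delta$. They join $f$ and $g$, which share no element. We therefore have a witness of treewidth at most $|K_k|+r(b+|T|)$. ∎

*Proof of Theorem 1.* If $\Pi$ is safe, apply (3) and Theorem 5. If the first condition of safety fails, apply Theorem 15. If only the second fails, apply (3) and Theorem 8. Neither condition mentions probability values.

To decide the first condition, replace each probabilistic fact $\alpha::A$, with variables $\bar X$, by a rule $A\leftarrow\mathsf e(\bar X)$ with a new extensional predicate. The condition says that whenever an atom with a non-hidden predicate follows from some extensional facts, it follows from at most $c_\Pi$ of them. For each predicate, this is the containment of a Datalog query in a computable union of conjunctive queries. (Variables that occur only in heads are handled by guarding variables with a new unary predicate for the domain.) So (F3) applies.

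If the first condition holds, we enumerate the obstructions of $\chi_\Pi$ and use Proposition 19. ∎

By Theorem 5, a safe program remains tractable when the input gives each random atom its own probability, and gives likelihoods in place of truth values for atoms with open predicates. Thus these richer inputs do not move the boundary. We also obtain two consequences for databases.

**Corollary 20.** *On tuple-independent probabilistic databases, query evaluation is in FP or is #P-hard, according to a decidable condition, for:*

*(a) every Boolean Datalog query without negation or inequalities, of any arity;*

*(b) every Boolean union of conjunctive queries, with any chosen set of relations required to be deterministic.*

*Proof.* For (a), give each extensional predicate probability $1/2$. Make the goal negative and hide the other derived predicates. Apply Theorem 1 and the preceding remark.

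For (b), let deterministic tuples be crisp tokens, and let the other tuples be random with probability $1/2$. The negation of the query is a test without probes. Theorems 5 and 8 and Proposition 19 apply, as their proofs use only Definition 2 and the legal pairs. ∎

## 8 The complexity of inferences: programs with negation

One might hope to extend Theorem 1 at least to acyclic programs, particularly when every intermediate predicate can be observed. This is not possible.

**Theorem 21.** *Assume $\#\mathrm P\not\subseteq\mathrm{FP}$. Consider acyclic PLPs that satisfy the disjointness condition, with every predicate open.*

*(a) For some such $\Pi$, the problem $\mathrm{Inf}(\Pi)$ is neither in FP nor #P-hard.*

*(b) It is undecidable whether $\mathrm{Inf}(\Pi)$ is in FP.*

*Proof.* Let $\varphi$ be a relational sentence with equality, and let $S$ be the set of sizes of its finite models. By introducing predicates for existential witnesses, we may assume that $\varphi$ has the form

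$$\forall\bar x\,\theta\ \wedge\ \bigwedge_i\forall\bar x_i\exists y\;\mathsf w_i(\bar x_i,y),$$

where $\theta$ is quantifier-free and the $\mathsf w_i$ are distinct predicates.

The program $\Pi_\varphi$ gives probability $1/2$ to all atoms of the predicates of $\varphi$ and of two new predicates $\mathsf t$ and $\mathsf{edge}$. It has the rules

$$\mathsf{eq}(X,X).\qquad \mathsf{has}_i(\bar X)\leftarrow\mathsf w_i(\bar X,Y).\qquad \mathsf{fail}\leftarrow\mathbf{not}\ \mathsf{has}_i(\bar X).$$
$$\mathsf{fail}\leftarrow\mathsf t(X),\mathsf{edge}(X,Y),\mathsf t(Y).$$

It also has one rule for $\mathsf{fail}$ per disjunct of a disjunctive normal form of $\neg\theta$, with $\mathsf{eq}$ in place of equality. The program is acyclic, and it behaves as follows on a domain of size $n$.

- If $n\notin S$, then $\mathsf{fail}$ is always true. The atoms of $\mathsf{eq}$ are deterministic, and those of the $\mathsf{has}_i$ are disjunctions over pairwise disjoint blocks of random atoms. So a single polynomial algorithm answers all queries.
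- If $n\in S$, let $\mathbf Q_\Gamma$ describe $\mathsf{edge}$ completely as a graph $\Gamma$ on $n$ vertices, and assign $\mathsf{false}$ to $\mathsf{fail}$. Divide $\mathbb P(\mathbf Q_\Gamma)$ by its positive value for the edgeless graph. The result is $2^{-n}$ times the number of independent sets of $\Gamma$.

For (b), relativize a given sentence to a new nonempty unary predicate. Then $S$ is empty if the sentence has no finite model, and is cofinite otherwise. Inference is in FP in the first case and #P-hard in the second. Now use (F5).

For (a), we choose $S$ by delayed diagonalization, as in Ladner (1975). Enumerate the clocked polynomial-time machines $T_0,T_1,\dots$. By assumption, each one miscounts the independent sets of infinitely many graphs.

Put $n_0=1$. At stage $j$, search exhaustively, for each $i\le j$, for a graph on which $T_i$ errs and whose number $\ell_i$ of vertices satisfies $\log\log\ell_i\ge n_j$. Let $n_{j+1}$ be $n_j+1+\sum_i2^{\ell_i}$ plus the number of steps of this search. Define $S$ as the union of the intervals $[n_j,n_{j+1})$ with $j$ even.

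Membership of $n$ in $S$ is decidable in time polynomial in $n$: run the construction until its running total exceeds $n$. By (F5), some sentence $\varphi$ has exactly these model sizes.

If $\mathrm{Inf}(\Pi_\varphi)$ were in FP, some $T_i$ would be correct on all graphs whose size is in $S$. Any even stage $j\ge i$ contradicts this.

Suppose instead that counting independent sets reduces to $\mathrm{Inf}(\Pi_\varphi)$. On a graph with $\ell$ vertices, answer the oracle calls with domain size below $\log\log\ell$ by enumeration. Answer the other calls with the algorithm for sizes outside $S$. With a clock, this is a polynomial-time machine $T_i$. For large $\ell$, it is correct whenever $S$ misses the interval $[\log\log\ell,2^\ell]$. Any sufficiently large odd stage contradicts this. ∎

## 9 Conclusion

We have classified the query complexity of all definite programs under the disjointness condition. Hardness has exactly two sources: large minimal supports, and a cluster of conflicts that has no common element and survives inclusion-exclusion. Both can be detected from the program. Table 1 summarizes the results.

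| Programs | Policies | Complexity of $\mathrm{Inf}(\Pi)$ | Classification |
|---|---|---|---|
| Definite, any arity and recursion | Any mix of open, negative and hidden | FP or #P-hard | Decidable |
| Acyclic, with negation | All open | Intermediate cases exist | Undecidable |

*Table 1. All programs are function-free and satisfy the disjointness condition, and random atoms are always observable. Hardness is under Turing reductions. The second row assumes #P ⊄ FP.*

Several questions remain. Our test for safety is not meant to be efficient, and its exact complexity is unknown. Programs that negate only probabilistic facts lie between the two rows of the table.

Our policies also omit predicates that can only be observed to be true. That case has tractable programs of a different nature. For instance, take random $\mathsf t$ and $\mathsf u$, and let $\mathsf g$ hold when some constant satisfies both. Let $\mathsf a(X,Y)$ hold when $\mathsf g$ holds, or when $X$ and $Y$ both satisfy $\mathsf t$, or when both satisfy $\mathsf u$. Given that $\mathsf g$ is false, positive observations of $\mathsf a$ act as equalities. They create correlations of unbounded range that are nevertheless easy to sum. A classification of that case will need further algorithms.
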